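# Unstudentized Permutation Inference for Restricted Mean Survival Times Is Valid to All Orders in Balanced Trials with Common Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests for the restricted mean survival time (RMST) are exact when the two arms of a trial are exchangeable. When only the RMSTs agree, the standard advice is to studentize, which gives the correct level in the limit. We show that under 1:1 allocation and a common censoring distribution, the plain unstudentized procedure has a much stronger guarantee. The estimated RMST difference plus or minus its permutation quantile has coverage at least $1-\alpha-O(n^{-J})$ for every $J$. This holds uniformly over a nonparametric class of survival curves, which may cross and have jumps. For all large $n$, the test has level $\alpha$ with no remainder on a large class of non-exchangeable null distributions. The studentized test, in contrast, can exceed its level by $c/n$ under the same assumptions. The cause is censoring itself, which inflates the permutation variance by an amount that dominates every term of the Edgeworth expansion. Balanced allocation and common censoring are necessary, even to first order.

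**Keywords:** Edgeworth expansion, Kaplan–Meier estimator, permutation methods, restricted mean survival time, weak null hypothesis.

## 1 Introduction

The RMST is a widely used summary of a treatment effect when hazards are not proportional (Royston and Parmar, 2013). In small trials, tests based on its normal approximation reject too often. Horiguchi and Uno (2020) therefore proposed to permute the difference of the estimated RMSTs, and they asked for confidence intervals suited to small samples.

Ditzhaus, Yu and Xu (2021) observed that this test is exact only under exchangeability, whereas equal RMSTs are compatible with crossing survival curves. They showed that the permutation variance is then wrong in general, and argued that the test cannot provide confidence intervals. Their remedy is studentization, in the tradition of Neuhaus (1993), Janssen (1997) and Chung and Romano (2013). It yields tests and intervals whose error rates converge to the nominal ones. This leaves open how well any permutation procedure controls its error at a given sample size once exchangeability fails.

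Known refinements gain a fixed power of $n$ at a time. Symmetric bootstrap-$t$ intervals have coverage error $O(n^{-2})$ in smooth models (Hall, 1988). Fogarty (2021) improves permutation tests by successive rounds of bootstrap prepivoting, given the required expansions. Finite-sample guarantees are known for specially constructed procedures for bounded or nonnegative means (Romano and Wolf, 2000; Vlassis and Thomas, 2026). In the finite-population model, they are known for certain Fisher randomization tests, including Fisher's exact test and McNemar's test (Sudijono, Dobriban and Tchetgen Tchetgen, 2026). For censored data we know of no permutation result that goes beyond convergence of the level under equal RMSTs.

In this paper we consider the standard design with equal arms and a common censoring distribution. We prove that the quantile of Horiguchi and Uno, with no correction, gives an interval whose undercoverage is smaller than every power of $1/n$. Studentization destroys this property. For uncensored means, Romano (1990) showed that equal group sizes make the permutation variance asymptotically correct. With censoring it is strictly too large, unless the survival curves coincide. Our main task is to show that this surplus controls all higher-order errors, however close the two curves are.

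Section 2 presents the results. Section 3 relates them to published simulations, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Methodology

Let $T_{ij}\sim S_i$ and $C_{ij}\sim G_i$ $(i=1,2;\ j=1,\dots,n_i)$ be independent survival and censoring times, where $S_i$ and $G_i$ are survival functions. We observe $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$, whose joint law is $P_i$. Put $n=n_1+n_2$. Throughout, $G_i$ is continuous on $[0,\tau]$, $G_i(0)=1$ and $S_i(\tau)G_i(\tau)>0$. The target is
$$\Delta=\mu_1-\mu_2,\qquad \mu_i=\int_0^\tau S_i(t)\,dt .$$
Its estimator $\widehat\Delta$ uses the Kaplan–Meier curves, extended horizontally where necessary. Let $\widehat\Delta^\pi$ be the same statistic after a uniformly random permutation of the treatment labels. Let $q^\pi$ be the $(1-\alpha)$-quantile of $|\widehat\Delta^\pi|$ given the data. We study the test of Horiguchi and Uno and the corresponding interval,
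$$\varphi=\mathbf 1\{|\widehat\Delta|>q^\pi\},\qquad I=[\widehat\Delta-q^\pi,\ \widehat\Delta+q^\pi].$$

For a law $P$ of $(X,\delta)$, put $y(t)=P(X\ge t)$ and $A(dt)=P(X\in dt,\delta=1)/y(t)$, and let $S$ be the product integral of $-A$. Greenwood's variance is
$$V(P)=\int_{[0,\tau)}\Big(\int_t^\tau S\Big)^2\frac{A(dt)}{(1-A\{t\})\,y(t)} .$$
Suppose $n_i/n\to\kappa_i\in(0,1)$. Ditzhaus et al. (2021, equation (1) and Theorem 1) show that $\sqrt n(\widehat\Delta-\Delta)$ and, conditionally in probability, $\sqrt n\widehat\Delta^\pi$ have centered normal limits with variances
$$\sigma^2=\frac{V(P_1)}{\kappa_1}+\frac{V(P_2)}{\kappa_2},\qquad \sigma^2_{\rm perm}=\frac{V(\kappa_1P_1+\kappa_2P_2)}{\kappa_1\kappa_2}.$$
Their proof, which builds on Dobler and Pauly (2018), gives the corresponding Gaussian limits for the whole Kaplan–Meier processes on $[0,\tau]$. We assume $\sigma^2>0$.

### 2.1 Censoring inflates the permutation variance

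Let $r_i(t)=\int_t^\tau S_i/S_i(t)$ be the restricted mean residual life. When $G_1=G_2=G$, define
$$\Lambda=\frac{\Delta^2}{2}+\int_0^\tau\frac{S_1S_2}{S_1+S_2}\,(r_1-r_2)^2\,d\Big(\frac1G\Big).\tag{1}$$

**Theorem 1.**

(i) *If $\kappa_1=\kappa_2$ and $G_1=G_2$ on $[0,\tau]$, then $\sigma^2_{\rm perm}=\sigma^2+2\Lambda$. Hence $I$ has asymptotic coverage at least $1-\alpha$. Moreover, let $\widehat\Delta(t)$ be the estimator for horizon $t$, and let $q^\pi_{\sup}$ be the permutation $(1-\alpha)$-quantile of $\sup_{t\le\tau}|\widehat\Delta^\pi(t)|$. Then the band $\widehat\Delta(t)\pm q^\pi_{\sup}$ has asymptotic simultaneous coverage at least $1-\alpha$.*

(ii) *For every other choice of $(\kappa_1,G_1,G_2)$, there are $S_1,S_2$ with $\mu_1=\mu_2$ such that $\lim E\varphi>\alpha$.*

### 2.2 Validity to all orders

Theorem 1 does not settle the finite-sample question. The surplus $\Lambda$ can be arbitrarily small. It also measures $S_1-S_2$ only in a weak norm, which degenerates at $\tau$. Higher-order errors could therefore exceed it at every sample size. Our main theorem shows that they do not.

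Let $n_1=n_2$ and $G_1=G_2=G$. For a constant $M>1/\tau$, assume:

- **(C1)** The censoring time has a density on $[0,\tau]$ with values in $[1/M,M]$, and $G(\tau)\ge1/M$.
- **(C2)** For $i=1,2$, we have $S_i(\tau)\ge1/M$, and the law of $T_{i1}$ has an absolutely continuous part with density at least $1/M$ on $[\tau-1/M,\tau]$.

The survival laws are otherwise arbitrary. In particular, they may have atoms.

**Theorem 2.** *There are constants $c>0$, $C$ and $C_J$ $(J=1,2,\dots)$, depending only on $\alpha$, $\tau$, $M$ and, for $C_J$, on $J$, such that for all even $n$ and all laws satisfying (C1) and (C2),*
$$P(\Delta\notin I)\le\alpha-c\Lambda+C_Jn^{-J}.\tag{2}$$
*Moreover, each of $P(\Delta<\widehat\Delta-q^\pi)$ and $P(\Delta>\widehat\Delta+q^\pi)$ is at most $\alpha/2+C/n$.*

For the test, the remainder also vanishes quadratically at exchangeability. Let $F_i$ be the law of $T_{i1}\wedge\tau$, and let $d\in[0,1]$ be the essential supremum of $|dF_1-dF_2|/(dF_1+dF_2)$.

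**Theorem 3.** *If, in addition, $\mu_1=\mu_2$, then for constants of the same kind,*
$$E\varphi\le\alpha-c\Lambda+C_Jn^{-J}d^2 .$$

**Corollary 1.** *For every $L$ there is $n_0=n_0(\alpha,\tau,M,L)$ such that, for even $n\ge n_0$,*
$$E\varphi\le\alpha$$
*whenever (C1) and (C2) hold, $\mu_1=\mu_2$ and $d^2\le n^L\Lambda$. The last condition may be replaced by the requirement that both survival laws have densities on $[0,\tau)$ that are at least $1/M$ and are constant on the cells of a partition into at most $n^L$ equal intervals.*

On these classes, the exchangeable distributions are least favorable, up to the discreteness of the permutation distribution.

### 2.3 Comparison with the studentized test

The studentized test of Ditzhaus et al. (2021) permutes $\widehat\Delta$ divided by its Greenwood standard error. This removes the surplus $\Lambda$, and nothing then offsets the error of order $1/n$. Write $z=z_{1-\alpha/2}$, and let $\phi$ be the standard normal density.

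**Proposition 1.** *Let $z>1$ and $n_1=n_2$. Let $F_1,F_2$ satisfy (C2) and be symmetric about $\tau/2$, with variances $s_1^2\ne s_2^2$. Put $\rho=(s_1^2-s_2^2)/(s_1^2+s_2^2)$.*

(i) *Without censoring, the two permutation tests coincide, and their size is*
$$\alpha+\rho^2z(z^2-1)\phi(z)/n+o(1/n).$$

(ii) *If censoring is uniform on a sufficiently long interval $[0,L]$, then (C1) holds for some $M$. Yet the studentized test has size at least $\alpha+c/n$ for some $c>0$ and all large $n$.*

Part (i) shows that Theorem 2 is false without censoring.

## 3 Relation to published simulations

We ran no new simulations. Table 1 of Ditzhaus et al. (2021) contains twelve null settings with crossing curves, equal arms and common uniform censoring. All of them satisfy (C1) and (C2). In these settings the unstudentized 5% test had empirical sizes between 4.6% and 5.2%. With unequal arms and unequal censoring its size reached 9.9%. Both observations agree with Theorem 1. The effects of order $1/n$ in Proposition 1 are too small to be resolved by that study.

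## 4 Discussion and remarks

In a balanced trial with common censoring, the plain permutation quantile answers the question of Horiguchi and Uno about confidence intervals. The price is a limiting length $(1+2\Lambda/\sigma^2)^{1/2}$ times that of the studentized interval. This factor is 1 when $S_1=S_2$, so no local power is lost at exchangeability.

Outside this design, Theorem 1(ii) confirms the objection of Ditzhaus et al. (2021). If common censoring is in doubt, one can report the longer of the two intervals. It is asymptotically valid in every design and inherits (2).

Our constants are not explicit, so the theorems do not certify a particular small sample size. Condition (C2) excludes purely discrete survival times. We also do not know whether the condition $d^2\le n^L\Lambda$ can be removed from Corollary 1.

## Appendix A. Proof of Theorem 1 and a lower bound for $\Lambda$

Let $w$ be a finite signed measure on $[0,\tau)$ and put $\psi(T)=\int\mathbf 1\{T>t\}\,w(dt)$. Define $V_w$ like $V$, with $\int_{[t,\tau)}S\,dw$ in place of $\int_t^\tau S$.

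If $P$ is generated by $(S,G)$, then $V_w(P)=\int G_-^{-1}d\nu$ for a measure $\nu$ that does not depend on $G$. Apply this formula to uncensored data from the law of $T$ given $T>t$. It gives $\nu((t,\tau))=S(t)\operatorname{Var}\{\psi(T)\mid T>t\}$. Fubini's theorem then yields a known decomposition (see, e.g., Bang and Tsiatis, 2000), which is also valid for discrete $G$:
$$V_w(P)=\operatorname{Var}\psi(T)+\int_{[0,\tau)}S(t)\operatorname{Var}\{\psi(T)\mid T>t\}\,d(1/G)(t).\tag{3}$$

Under common censoring, $\bar P=(P_1+P_2)/2$ is generated by $((S_1+S_2)/2,G)$. Write $E_i$ for expectation under $S_i$. By the law of total variance,
$$2V_w(\bar P)-V_w(P_1)-V_w(P_2)=\frac{(E_1\psi-E_2\psi)^2}{2}+\int\frac{S_1S_2}{S_1+S_2}\{E_1(\psi\mid T>t)-E_2(\psi\mid T>t)\}^2\,d(1/G).\tag{4}$$
For Lebesgue measure $w$, the right side is $\Lambda$.

Every linear combination of RMSTs at different horizons corresponds to some $w$. By (4), the limiting permutation covariance of the RMST process therefore dominates the sampling covariance. By the inequality of Anderson (1955), centered Gaussian laws with ordered covariances give oppositely ordered probabilities to symmetric convex sets. Applied to balls in the supremum norm, this proves (i).

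For (ii), suppose that $\sigma^2\le\sigma^2_{\rm perm}$ whenever $\mu_1=\mu_2$. Give arm $i$ a single event time $t_i<\tau$, with probability $e/(\tau-t_i)$. Then $\mu_1=\mu_2=\tau-e$. Put $\bar G=\kappa_1G_1+\kappa_2G_2$. As $e\to0$,
$$\frac{\sigma^2}{e}\to\sum_i\frac{\tau-t_i}{\kappa_iG_i(t_i)},\qquad \frac{\sigma^2_{\rm perm}}e\to\sum_i\frac{\kappa_i(\tau-t_i)G_i(t_i)}{\kappa_1\kappa_2\bar G(t_i)^2}.$$
Letting $t_2\uparrow\tau$ gives $\kappa_2\bar G^2\le\kappa_1G_1^2$ on $[0,\tau)$. Symmetrically, $\kappa_1\bar G^2\le\kappa_2G_2^2$. At time 0 these inequalities force $\kappa_1=\kappa_2$. They then give $\bar G\le\min(G_1,G_2)$, so $G_1=G_2$. ∎

From now on we rescale to $\tau=1$. Put $D=S_1-S_2$ and $u(t)=\int_t^1D$.

**Lemma 1.** *Under (C1) and (C2),*
$$\Delta^2+\int_0^1u^2+\int_0^1(1-t)^2D^2\le C\Lambda .$$

*Proof.* By (1), $\Delta^2+\int(r_1-r_2)^2\le C\Lambda$. Both $R_i=\int_t^1S_i$ and $r_i$ lie in $[(1-t)/M,\,1-t]$. Hence $H=\log(R_1/R_2)$ is bounded, $|H(0)|\le C|\Delta|$, and $H'=(r_1-r_2)/(r_1r_2)$. Integration by parts gives
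$$\int(1-t)^2H^2=\tfrac13H(0)^2+\tfrac23\int(1-t)^3HH'.$$
Since $\int(1-t)^4H'^2\le C\Lambda$, the Cauchy–Schwarz inequality bounds the left side by $C\Lambda$. Finally, $|u|\le(1-t)|H|$, and $S_i=R_i/r_i$ gives $(1-t)|D|\le C(|u|+|r_1-r_2|)$. ∎

## Appendix B. Notation for the remaining proofs

Put $m=n/2$ and $\varepsilon=m^{-1/2}$. Constants may depend on $\alpha$, $M$ and the order of an expansion or derivative. They never depend on $n$, the laws or the grid introduced below. A quantity is *negligible* if it is $O(n^{-J})$ for every $J$. The abbreviation *w.o.p.* means outside an event of negligible probability.

**The grid model.** Here $T$ and $C$ take values in $\{1,\dots,K+1\}$. We write $S_i(k)=P(T_{i1}>k)$ and $g_k=P(C=k)$. The law $p_i$ of one observation is bilinear in the probability vectors of $T$ and $C$. For weights $w\in\mathbb R^K$, the target is $\Delta=\sum_{k\le K}w_kD_k$, where $D_k=S_1(k)-S_2(k)$. Put
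$$W=\sqrt m(\widehat\Delta-\Delta),\qquad W^\pi=\sqrt m\,\widehat\Delta^\pi .$$
The Kaplan–Meier factors telescope, which gives the following property.

**(M)** If the times $k,\dots,l$ carry no weight and no censored observation, then moving events within $\{k,\dots,l+1\}$ changes no original or permuted statistic.

**The rounded model.** Take $h=1/K$ and $w_k=h$. Replace $T$ by $1+\lfloor(T\wedge1)/h+U\rfloor$, with an independent uniform $U$, and replace $C$ by $\min(\lceil C/h\rceil,K+1)$. Then $S_i(k)$ is the average of $S_i$ over the $k$th cell. Thus $\Delta$ is unchanged, and $g_k\le Mh$ for $k\le K$.

Fix $n$ and let $h\to0$. Almost surely no event time in $[0,1]$ equals a censoring time, so all original and permuted statistics converge almost surely. The variances converge by (3). By Fatou's lemma, it suffices to bound the error probabilities of the rounded model in this limit. In Appendices D and E, $o(1)$ refers to $h\to0$.

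**Smooth functions.** Consider functions of finitely many vectors, indexed by grid-dependent sets, and of finitely many scalars. Such a function is *smooth* if its partial derivatives of each order $r\ge0$ are bounded on $\ell_1$-balls, uniformly in the grid. Smoothness is preserved by:

- products, differentiation and composition with $C^\infty$ functions;
- integration over a scalar argument, and substitution of $\ell_1$-bounded linear or bilinear maps;
- forming $\sum_xp_xf_x$ from a uniformly smooth family $(f_x)$.

Choose $c_0>0$ such that $p_i\{X=K+1\}$ and $V_w(p_i)$ exceed $4c_0$ in all sufficiently fine rounded models. This is possible by (C1), (C2) and (3). Let $\lambda\in C_b^\infty(\mathbb R)$ equal $1/y$ for $y\ge c_0/2$. Define
$$\mu(p,w)=\sum_{k\le K}w_k\prod_{j\le k}\big\{1-p(j,1)\,\lambda(p\{X\ge j\})\big\}.$$
This is the Kaplan–Meier functional whenever $p\{X=K+1\}\ge c_0/2$.

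The function $\mu$ is smooth by Leibniz' rule. Indeed, every partial derivative of the terms $p(j,1)\lambda(\cdot)$ is absolutely summable over $j$ with a uniform bound, and every subproduct is at most $e^{C\|p\|_1}$ in modulus. The variance under $p$ of $x\mapsto\partial\mu/\partial p_x$ is a smooth extension of $V_w(p)$. We denote it by $V(p)$.

Call $(p,w)$ *$j$-regular* if $\|w\|_1<2$ and both $p\{X=K+1\}$ and $V(p)$ exceed $jc_0$. A parameter is *admissible* if both $(p_i,w)$ are 3-regular. By (4), $\bar p=(p_1+p_2)/2$ is then 3-regular too. All parameters within a fixed $\ell_1$-distance of a rounded model are admissible.

By McDiarmid's inequality and the last assertion of Lemma 2 below, the pooled empirical law $\check p$ is 2-regular w.o.p. Given a 1-regular pooled sample, Hoeffding's inequality shows that $\mu$ and the Kaplan–Meier functional agree on both permuted halves except with probability $O(e^{-cm})$. In Appendix C we may therefore define the statistics through $\mu$.

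## Appendix C. Expansions of all orders

Expansions for linear permutation statistics are due to Bickel and van Zwet (1978). We need all orders for nonlinear statistics, together with smoothness of the coefficients. We obtain them from a differential equation for the characteristic function, in the spirit of Tikhomirov (1980) and Barbour (1986).

**Lemma 2.** *Let $\hat p=(\hat p_1,\hat p_2)$ be the empirical laws of either*

(a) *two independent i.i.d. samples of size $m$, or*

(b) *the two halves of a uniformly random split of $2m$ fixed points.*

*Put $p=E\hat p$. Let $f$ be real and smooth in $\hat p$, $\varepsilon$ and any further parameters, and let $U=\sqrt m\{f(\hat p)-f(p)\}$. Suppose that the delta-method variance $\varsigma^2$ of $U$, computed at $\varepsilon=0$, is bounded below. Then there are polynomials $Q_0=1,Q_1,Q_2,\dots$ with smooth coefficients such that, for every $J$,*
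$$\int_{|t|\le m^{3/8}}\Big|Ee^{itU}-e^{-\varsigma^2t^2/2}\sum_{j<J}\varepsilon^jQ_j(it)\Big|\frac{dt}{|t|}=O(\varepsilon^J).$$
*If $f$ does not depend on $\varepsilon$, then $Q_1$ is odd. Without any condition on $\varsigma^2$, we have $Ef(\hat p)=f(p)+O(1/m)$.*

*Proof.* Let $H=(H_{ix})$ and $\Gamma$ be functions of $\hat p$, and let $e_x$ denote a unit vector. Then
$$E[\langle H,\hat p-p\rangle\Gamma]=E\sum_a\omega_a\big\{(H_a\Gamma)(\hat p)-(H_a\Gamma)(\hat p+\zeta_a/m)\big\},\tag{5}$$
with the following notation.

- In case (a), $a=(i,x,y)$, $\omega_a=\hat p_{ix}p_{iy}$ and $H_a=H_{ix}$. The vector $\zeta_a$ equals $e_y-e_x$ in component $i$ and 0 in the other. The identity follows by exchanging a random observation with an independent copy.
- In case (b), $a=(x,y)$, $\omega_a=\hat p_{1x}\hat p_{2y}/2$, $H_a=H_{1x}-H_{2x}$ and $\zeta_a=(e_y-e_x,e_x-e_y)$. The identity follows by swapping two random members of opposite halves.

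For smooth $\psi$, write $\psi(\hat p)=\psi(p)+\langle H,\hat p-p\rangle$ with $H=\int_0^1\nabla\psi(p+\theta(\hat p-p))\,d\theta$. Take $\Gamma=e^{itU}$ and $s=\varepsilon t$. The function
$$f_a=m\{f(\hat p+\zeta_a/m)-f(\hat p)\}=\int_0^1\langle\nabla f(\hat p+\theta\varepsilon^2\zeta_a),\zeta_a\rangle\,d\theta$$
is smooth, and (5) becomes
$$E[\psi\Gamma]=\psi(p)E\Gamma+E[(\mathcal L\psi)\Gamma],\qquad \mathcal L\psi=\sum_a\omega_a\{H_a(\hat p)-H_a(\hat p+\varepsilon^2\zeta_a)e^{isf_a}\}.$$
By Taylor's formula, $\mathcal L\psi=\varepsilon^2\psi_1+s\psi_2$, where $\psi_1,\psi_2$ are smooth in all variables, including $\varepsilon$ and $s$. Taking $t=0$ proves the last assertion of the lemma.

Since $\mathcal L$ is linear over functions of $(\varepsilon,s)$, the iterate $\mathcal L^r\psi$ is a sum of smooth multiples of $\varepsilon^{2j}s^{r-j}$. Iterate the identity $R$ times, starting from $\psi=f-f(p)$. For $\chi(t)=Ee^{itU}$ and $|t|\le m^{3/8}$, this gives
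$$\chi'(t)=k(t)\chi(t)+O(\varepsilon^{-1}m^{-R/8}),\qquad k(t)=\frac i\varepsilon\sum_{r=1}^{R-1}(\mathcal L^r\psi)(p).$$
At $\hat p=p$ and $\varepsilon=0$, we have $-\sum_a\omega_aH_af_a=\varsigma^2$. Hence $k(t)=-\varsigma^2t+O(\varepsilon(1+t^2))$. For large $m$ it follows that $\operatorname{Re}k(t)\le-\varsigma^2t/2+C\varepsilon$ on $[0,m^{3/8}]$. Variation of constants, and conjugation for $t<0$, give
$$\chi(t)=\exp\int_0^tk+O(|t|\varepsilon^{-1}m^{-R/8}).$$

Take $R$ large and expand the exponential in $\varepsilon$, with $s=\varepsilon t$. The coefficients are $e^{-\varsigma^2t^2/2}$ times polynomials in $t$ with smooth coefficients. The remainder is $O(\varepsilon^J|t|(1+|t|)^{C}e^{-\varsigma^2t^2/4})$. If $f$ is free of $\varepsilon$, then $\mathcal L$ depends only on $(\varepsilon^2,s)$, so $Q_1$ contains only the powers 1 and 3. ∎

**The permutation quantile.** As a device for the proof, we add noise $\sqrt v\,\xi$, where $v\in[0,1]$ and $\xi$ is an independent standard normal variable. Let $\hat q$ be an upper $\gamma$-quantile of $W^\pi+\sqrt v\,\xi$ given the data, with $\gamma$ in a compact subset of $(0,1)$. The law of $W^\pi$ is symmetric. So $\sqrt m\,q^\pi$ is such a quantile for $v=0$ and $\gamma=\alpha/2$.

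Apply Lemma 2(b) to $f=\mu(\hat p_1,w)-\mu(\hat p_2,w)$, for which $\varsigma^2=2V(\check p)$. The resulting approximation to the distribution function is
$$\sum_{j<J}\varepsilon^jQ_j(-d/dy)\,\Phi\big(y/\sqrt{\varsigma^2+v}\big).$$
Inverting it in powers of $\varepsilon$ gives
$$\tilde q(\check p)=\sum_{j<J}\varepsilon^jq_j(\check p,w,v,\gamma),\qquad q_0=z_{1-\gamma}\sqrt{2V(\check p)+v}.$$
The $q_j$ are smooth once $V$ is smoothly truncated below $c_0$. For 1-regular $\check p$, Esseen's smoothing inequality shows that
$$\hat q=\tilde q(\check p)+O(\varepsilon^J)\quad\text{whenever}\quad\int_{m^{3/8}}^{m^J}\big|E(e^{itW^\pi}\mid\text{data})\big|e^{-vt^2/2}\,\frac{dt}t=O(\varepsilon^J).\tag{6}$$

For fixed $v>0$, the condition in (6) always holds. Replicating a given sample and using uniqueness of asymptotic expansions, we see that each $q_j$ has the invariance (M) at 1-regular empirical laws. By continuity, this extends to $v=0$.

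For $v=0$, the high frequencies require a separate argument. As in Bentkus, Götze and van Zwet (1997), we condition on all but a few observations.

**Lemma 3.** *In the rounded model with $h\le m^{-J-1}$ and $v=0$, the quantity $Ee^{itU}$ is negligible, uniformly in $m^{3/8}\le|t|\le m^J$. This holds for $U=W-\tilde q(\check p)$, and for $U=W^\pi-W^{\pi'}$ with independent permutations $\pi,\pi'$.*

*Proof.* Identify the grid point $k$ with the time $kh$. Fix a small constant $\eta>0$ and put $s=\varepsilon|t|$. Let $\ell$ be the largest multiple of $h$ not exceeding $\eta/(4+s)$. Then $c_\eta m^{-1/8}\le s\ell\le\eta$.

*Choice of observations.* By (C1) and (C2), each grid point in $[1-\eta,1]$ carries an observed-event probability of at least $h/M^2$. We may therefore generate the data so that each observation is *movable* with a fixed positive probability, independently of the others. A movable observation is an event at $Y+\ell B$, where $Y$ is uniform on the grid points of $[1-\eta,1-\eta/2]$ and $B$ is a fair coin.

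W.o.p., at most $4M\eta m$ observations are censored in $[1-\eta,1]$. Given these, Markov's inequality shows that for at least half of the values of $Y$, the interval $[Y,Y+\ell)$ contains at most $20M\ell m$ censored observations. Call such an interval *good*.

For the first choice of $U$, consider the patients of arm 1. For the second, consider those in the first half under $\pi$ and in the second half under $\pi'$. W.o.p., at least $N=\lceil m^{1/3}\rceil$ of these patients are movable and have good intervals. Select the first $N$, and condition on everything except their coins $B_1,\dots,B_N$. The coins change the empirical laws by only $O(N/m)$. So the regularity conditions hold w.o.p. for all values of the coins.

*Differences in the coins.* A mixed difference of order $r\ge1$ of $\mu$ or $\tilde q$ is $m^{-r}$ times a smooth function of the empirical laws and $w$. By (M), it vanishes if we set $w=0$ on one of the $r$ intervals and move the censored observations in that interval to $K+1$. This modification has $\ell_1$-size $O(\ell)$. The difference is therefore $O(\ell m^{-r})$, and the mixed differences of $tU$ are $O(s\ell\,m^{1-r})$.

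Postponing an event from $Y$ to $Y+\ell$ multiplies its group's Kaplan–Meier curve on $[Y,Y+\ell)$ by at least $1+1/m$. At later times the curve changes by $O(\ell/m)$, by the preceding argument. These later times have total weight at most $\eta$. Thus $\mu$ increases by at least $(c-C\eta)\ell/m$, where $c$ and $C$ do not depend on $\eta$. The contribution of $\tilde q$ to $U$ is smaller by a factor of order $\varepsilon$. For small $\eta$, the first differences $\theta_j$ of $tU$ at $B=0$ therefore satisfy $cm^{-1/8}\le|\theta_j|\le1$.

*Conclusion.* Write $tU=\theta_0+\sum_j\theta_jB_j+\mathcal R$. Truncating the multilinear expansion of $tU$ below degree $r$ causes an error $O(N^rm^{1-r})=O(m^{1-2r/3})$. The terms of degrees $2,\dots,r-1$ have coefficients whose absolute values sum to $O(m^{-1/3})$. For any $L$, it follows that $e^{i\mathcal R}$ is within $O(m^{-L})$ of a polynomial in the coins with bounded degree and bounded sum of absolute coefficients. For each monomial, the expectation of its product with $e^{i\sum\theta_jB_j}$ is at most
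$$\cos(cm^{-1/8}/2)^{N-O(1)}\le\exp(-c'm^{1/12})$$
in modulus. ∎

**Lemma 4.** *There are smooth functions $b_j$ of the grid parameter and of $(v,\gamma)$ such that, for every $J$,*
$$P(W+\sqrt v\,\xi>\hat q)=\sum_{j<J}\varepsilon^jb_j+O(\varepsilon^J).\tag{7}$$
*This holds uniformly over admissible parameters for each fixed $v>0$. For $v=0$, it holds uniformly over rounded models with $h\le m^{-J-1}$. It also holds with $\ge$ in place of $>$. Moreover,*
$$b_0=1-\Phi\Big(z_{1-\gamma}\sqrt{\frac{2V(\bar p)+v}{V(p_1)+V(p_2)+v}}\Big),$$
*and $b_j=0$ for $j\ge1$ when $S_1=S_2$.*

*Proof.* For $v=0$ we use
$$E\big|E(e^{itW^\pi}\mid\text{data})\big|^2=Ee^{it(W^\pi-W^{\pi'})}.$$
By Lemma 3 and Markov's inequality, the condition in (6) holds w.o.p. In both cases, therefore, $\hat q=\tilde q(\check p)+O(\varepsilon^J)$ w.o.p.

Apply Lemma 2(a) to
$$f=\mu(\hat p_1,w)-\mu(\hat p_2,w)-\varepsilon\,\tilde q\big((\hat p_1+\hat p_2)/2\big).$$
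Here $U=W-\tilde q(\check p)+\tilde q(\bar p)$ and $\varsigma^2=V(p_1)+V(p_2)$. The high frequencies are controlled by the Gaussian factor if $v>0$, and by Lemma 3 if $v=0$. Esseen's inequality gives a uniform approximation of the distribution function of $U+\sqrt v\,\xi$, with error $O(\varepsilon^J)$. The approximant has a bounded density, so the error in $\hat q$ is harmless. Evaluating at $\tilde q(\bar p)$ and expanding in $\varepsilon$ gives (7).

By uniqueness of expansions for $v>0$ and continuity in $v$, the $b_j$ do not depend on $J$. If $S_1=S_2$ and $v>0$, the left side of (7) equals $\gamma$ exactly. Hence $b_j=0$ for $j\ge1$, and by continuity this also holds at $v=0$. ∎

## Appendix D. Every coefficient is controlled by $\Lambda$

Let $b$ be one of the $b_j$, evaluated at $v=0$ and $\gamma=\alpha/2$. We use $S_i(k)$, $g_k$ and $w_k$ $(k\le K)$ as coordinates, with $g_{K+1}$ absorbing changes in $g$. A derivative in $S_i(k)$ or $g_k$ is a difference of two partial derivatives in the probability vectors. So all derivatives of $b$ in these coordinates are uniformly bounded, and they are Lipschitz in $(g,w)$ for the $\ell_1$-norm.

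**Lemma 5.** *The following hold on the admissible set.*

(a) *Suppose that $w_k=g_k=0$ on a block $\mathcal B$ of consecutive times. Regard $b$ as a function of the variables $S_i(k)$, $k\in\mathcal B$. Then:*

- *$b$ is constant;*
- *$\partial b/\partial w_k$ is an affine function of $(S_1(k),S_2(k))$, the same function for all $k\in\mathcal B$;*
- *$\partial^2b/\partial w_k\partial w_l$ is a polynomial of degree at most two in $(S_1(k),S_2(k),S_1(l),S_2(l))$, the same polynomial for all $k<l$ in $\mathcal B$.*

(b) *If $w_l=0$ for all $l\ge k$, then neither $b$ nor any $\partial b/\partial w_l$ with $l\ge k$ depends on $g_k$.*

*Proof.* Fix $v>0$ and $\beta\in C_c^\infty(0,1)$. Let $\Pi_n$ be the integral of the left side of (7) against $\beta(\gamma)\,d\gamma$, using the exact Kaplan–Meier statistics. Write $\tilde\beta(x)=\int_x^1\beta$, and let $E^\pi$ denote the average over splits. Then
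$$\Pi_n=E\int\tilde\beta\Big(E^\pi\Phi\Big(\frac{W^\pi-y}{\sqrt v}\Big)\Big)\,\frac1{\sqrt v}\phi\Big(\frac{y-W}{\sqrt v}\Big)\,dy .$$
All the statistics are linear in $w$. An $r$th derivative in $w$ is therefore a sum of expectations, averaged over splits, of a bounded function of the statistics times $r$ factors $\partial W/\partial w_k$ or $\partial W^\pi/\partial w_k$. In particular, it is $O(m^{r/2})$.

The expansion (7) holds to every order. Taking difference quotients with steps $m^{-L}$, for large $L$, shows that the expansion of $\Pi_n$ can be differentiated term by term in $w$. Properties (a) and (b) are linear constraints preserved under pointwise limits. It suffices to verify them for $\Pi_n$ up to negligible errors. They then pass successively to each $\int\beta\,b_j\,d\gamma$, and by continuity to each $b_j$ at every $\gamma$ and at $v=0$.

(a) Let $\mathcal B=\{k_0,\dots,k_1\}$. Condition on all the data except the positions of the events observed in $\{k_0,\dots,k_1+1\}$. The law of the conditioning variables does not involve $S_i(k)$ for $k\in\mathcal B$. By (M), they determine $W$ and all $W^\pi$.

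For $k\in\mathcal B$, the Kaplan–Meier curve of any group at $k$ is an affine function of the indicators $\mathbf 1\{X>k\}$ of these events, with coefficients independent of $k$. Different patients are conditionally independent, and the conditional mean of such an indicator is affine in $S_i(k)$. For a single patient and $k<l$, the product of the two indicators is the indicator at $l$. The centering of $W$ contributes the affine term $-\sqrt m\,D_k$. This proves (a).

(b) Condition on all survival times and on all $\min(C,k)$. These variables determine the statistics, and their law does not involve $g_k$. Fix any group of patients, with Kaplan–Meier curve $\widehat S$, and fix $l\ge k$. Consider
$$Z_j=\widehat S(j)\,\frac{\#\{X>j,\ T>l\}}{\#\{X>j\}},\qquad j=k-1,\dots,l.$$
Removing the events at time $j$ leaves this quantity unchanged, because of the Kaplan–Meier factor. Censoring at time $j$ then removes a uniformly random subset of those remaining, given its size. This step uses the common censoring law. Thus $Z_j$ is a martingale if we freeze it just before the risk set would become empty.

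Now $Z_l=\widehat S(l)$. So the conditional mean of $\widehat S(l)$ equals $Z_{k-1}$, which does not involve $g_k$, up to the conditional probability that the risk set becomes empty. The expectation of that probability is exponentially small, both for the original arms and on average over splits. This proves (b). ∎

**Lemma 6.** *In the rounded model, let $b(\theta)$ be the value of $b$ at the pair $(S_1+S_2)/2\pm\theta D/2$. Then, uniformly in $|\theta|\le1$,*
$$|b'(\theta)|\le C\sqrt\Lambda+o(1),\qquad|b''(\theta)|\le C\Lambda+o(1).$$

*Proof.* Conditions (C1) and (C2) hold along the whole path. Put
$$\partial_k=\frac{\partial}{\partial S_1(k)}-\frac{\partial}{\partial S_2(k)},\qquad x_k=(K-k+1)h,$$
so that $d/d\theta=\frac12\sum_kD_k\partial_k$. Define
$$Y_k^0=\frac{\partial}{\partial w_k}\partial_k,\qquad Y_k=Y_k^0+\frac{g_k}h\,\frac{\partial}{\partial g_k}\partial_k,$$
where the coefficient $g_k/h\le M$ is frozen at its value in the rounded model.

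By Lemma 5(a), $\partial_kb$ vanishes when $w_k=g_k=0$. Taylor's formula in $(w_k,g_k)$ and $(w_l,g_l)$ therefore gives
$$\partial_kb=h\{Y_kb+O(h)\},\qquad\partial_k\partial_lb=h^2\{Y_kY_lb+O(h)\}\quad(k\ne l).\tag{8}$$

Next we claim that, for $k<l$ in the last two relations,
$$Y_kb=Y_K^0b+O(x_k),\qquad Y_kY_lb=Y_kY_K^0b+O(x_l),\qquad Y_kY_K^0b=Y_{K-1}^0Y_K^0b+O(x_k).\tag{9}$$
Each relation is trivial when its remainder involves an $x_j$ larger than a fixed small constant. Otherwise, set $w$ and $g$ to zero on the block $\{j,\dots,K\}$, where $j=k$, $l$ and $k$ in the three cases. This moves the parameter by $O(x_j)$ and keeps it admissible. At the new point, the term containing $\partial/\partial g_j$ vanishes by Lemma 5(b), and the remaining terms on the two sides agree by Lemma 5(a). Moving back proves (9).

For the diagonal terms we have
$$\partial_k^2b=O(h^2+hx_k^2).\tag{10}$$
Indeed, at $g_k=0$ the function $\partial_k^2b$ and its first derivative in $w_k$ vanish at $w_k=0$, by Lemma 5(a). This accounts for the term $h^2$. By Lemma 5(b), the function $\partial(\partial_k^2b)/\partial g_k$ and its first derivatives in $(w_l)_{l\ge k}$ vanish when these weights are zero. It is therefore $O(x_k^2)$, which accounts for the other term.

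The first parts of (8) and (9) give $|b'|\le C\{|\Delta|+\int(1-t)|D|\}+o(1)$. For $k<l$, the remaining parts give
$$\partial_k\partial_lb=h^2(c_*+e_k+e_{kl}),\qquad|c_*|\le C,\quad|e_k|\le Cx_k,\quad|e_{kl}|\le Cx_l .$$
Here $c_*$ depends on neither index, and $e_k$ does not depend on $l$. We sum the first two terms before taking absolute values. Together with (10), this yields
$$|b''|\le C\Big\{\Delta^2+\int(1-t)|D|\,|u|+\int(1-t)|D(t)|\int_0^t|D(s)|\,ds\,dt+\int(1-t)^2D^2\Big\}+o(1).$$
Hardy's inequality gives $\int_0^1(\int_0^t|D|)^2dt\le4\int(1-t)^2D^2$. The Cauchy–Schwarz inequality and Lemma 1 complete the proof. ∎

## Appendix E. Proof of Theorems 2 and 3 and Corollary 1

**Theorem 2.** Exchanging the arms turns one tail into the other. By Lemma 4, the two error probabilities in the rounded model are
$$\sum_{j<J}\varepsilon^jb_j(\pm1)+O(\varepsilon^J).$$
The variances $V(P_i)$ are bounded above and below, and $\Lambda$ is bounded. So (4) and the formula for $b_0$ give
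$$b_0(\pm1)\le\alpha/2-c\Lambda+o(1).$$
For $j\ge1$ we have $b_j(0)=0$. Lemma 6 therefore gives
$$|b_j(\pm1)|\le C_j\sqrt\Lambda+o(1),\qquad|b_j(1)+b_j(-1)|\le C_j\Lambda+o(1).$$

Add the two tails. For all $n$ beyond a threshold depending on $J$,
$$\sum_{j<J}\varepsilon^j\{b_j(1)+b_j(-1)\}\le\alpha-c\Lambda+o(1).\tag{11}$$
Let $h\to0$. Since $J$ is arbitrary, this proves (2) for large $n$. Enlarging $C_J$ covers the remaining $n$.

For a single tail, take $J=2$. We obtain the bound
$$\alpha/2-c\Lambda+C\varepsilon\sqrt\Lambda+C\varepsilon^2\le\alpha/2+C'\varepsilon^2 .$$
∎

**Theorem 3.** If $d>1/4$, use (2). If $d=0$, use exchangeability. Otherwise, consider the pairs
$$\frac{F_1+F_2}2\pm\frac\theta d\,\frac{F_1-F_2}2,\qquad|\theta|\le\tfrac12 .$$
They have equal RMSTs and satisfy (C2) with $2M$ in place of $M$. The value $\theta=d$ gives the original pair.

Let $\beta(\theta)$ be the rejection probability in the rounded model. It is an even polynomial with $\beta(0)\le\alpha$. Its $r$th derivative is at most $n^r$ in modulus, because the direction has total variation norm at most 1. Let $B(\theta)$ be the sum of the expansions (7) for the two tails, taken far enough that $R=\beta-B=O(n^{-L})$. The function $B$ is even, has bounded derivatives, and satisfies $B(0)=\alpha$.

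Since $R'''=O(n^3)$, a second difference with step $n^{-1-L/3}$ shows that $R''=O(n^{2-L/3})$ on $[-1/4,1/4]$. Since $R$ is even, $|R(d)-R(0)|\le Cn^{2-L/3}d^2$. By (11),
$$\beta(d)=\beta(0)+B(d)-B(0)+R(d)-R(0)\le\alpha-c\Lambda+Cn^{2-L/3}d^2+o(1).$$
Let $h\to0$ and choose $L$ large. For bounded $n$, use instead $|\beta(d)-\beta(0)|\le n^2d^2$ and $\Lambda\le Cd^2$. ∎

**Corollary 1.** The first claim follows from Theorem 3 with $J>L$. For the second, $D$ is affine on cells of length $\ell\ge n^{-L}$. On each cell, $\sup D^2\le C\ell^{-3}\int(1-t)^2D^2$. Also $d\le C\ell^{-1}\sup|D|$. Lemma 1 gives $d^2\le Cn^{5L}\Lambda$, so the first claim applies with $5L+1$ in place of $L$. ∎

## Appendix F. Proof of Proposition 1

Appendix C uses only the upper bound on the censoring density. Under the null hypothesis, it also applies to the studentized statistic. That statistic is smooth after truncating the variance, and it has the invariance (M). In Lemma 3, the denominator changes the first differences by a relative amount $O(|\widehat\Delta|)$ or $O(|\widehat\Delta^\pi|)$, which is small w.o.p. The same remarks apply when we divide by the pooled standard deviation.

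The permutation law is symmetric and $Q_1$ is odd, so the terms of order $\varepsilon$ cancel in a two-sided test. Let $h\to0$ along a subsequence on which the coefficients converge, and use both the strict and the weak form of (7). The size of the studentized test is then
$$\alpha+b/n+O(n^{-3/2}),$$
where $b$ is Lipschitz in the law of $C\wedge\tau$ for the total variation distance. Hence (ii) follows from (i).

For (i), let $Z_1,\dots,Z_n$ be the observations $T\wedge\tau-\tau/2$, and let $a_j=\pm1$ be their arm labels. Put
$$T_0=\frac{\sum a_jZ_j}{(\sum Z_j^2)^{1/2}},\qquad Y=\frac{\sum Z_j}{(\sum Z_j^2)^{1/2}},\qquad T_1=\frac{T_0}{\sqrt{1-Y^2/n}} .$$
Given the pooled data, both test statistics are increasing functions of $|T_1|$. The tests therefore coincide. By (6), the permutation critical value for $|T_1|$ is $z+\kappa/n+O(n^{-4/3})$ w.o.p., where $\kappa$ depends only on $\bar F=(F_1+F_2)/2$.

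We compare $(F_1,F_2)$ with $(\bar F,\bar F)$, for which $b=0$. Given the $|Z_j|$, the statistic $T_0$ is a normalized Rademacher sum. So, up to $o(1/n)$, its characteristic function depends only on the kurtosis of $\bar F$. Moreover,
$$Ee^{itT_1}=Ee^{itT_0}+\frac{it}{2n}E\big[e^{itT_0}T_0Y^2\big]+o(1/n).$$
The pair $(T_0,Y)$ has uniformly bounded moments. It converges to a standard bivariate normal pair with correlation $\rho$ in the first model and 0 in the second. In the limit,
$$E(Y^2\mid T_0=x)=1+\rho^2(x^2-1).$$
The Edgeworth densities of $T_1$ in the two models thus differ at order $1/n$ by
$$-\frac{\rho^2}{2n}\,\frac{d}{dx}\{x(x^2-1)\phi(x)\}.$$
Integrating over $|x|>z$ gives $b=\rho^2z(z^2-1)\phi(z)$. ∎
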